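# Bahadur Representations Along the Bridge from the Support Vector Machine to the Bounded Constraint Machine

Claude

*Autonomous unpublished manuscript*

The Balancing Support Vector Machine (BSVM) of Park and Liu moves from the Support Vector Machine (SVM) toward the Bounded Constraint Machine (BCM) as a parameter $v$ increases. Its Bahadur representation is known for fixed $v$. In this article, we determine how fast $v$ may grow with the sample size $n$. For log-concave classes and their bounded Lipschitz perturbations, under a condition that excludes constant solutions, the representation holds uniformly up to $v=n^\gamma$ for every $\gamma<3/7$. The exponent is optimal in every dimension $d\ge2$. For mirror-image classes, Gaussian classes, and classes on smooth convex bodies, we obtain a necessary and sufficient condition: the expected number $N$ of minority-class observations beyond the margin must diverge. The standardized remainder then has exact order $N^{-1/4}$.

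Keywords and phrases: Bahadur representation, Classification, Extremal quantile, Log-concavity, Support vector machine.

## 1. INTRODUCTION

Inference for the linear SVM rests on the Bahadur representation of Koo, Lee, Kim and Park [8], which expresses the estimation error as a sample mean plus a negligible remainder. Park and Liu [9] extended it to the BSVM, whose loss has slope $v\ge0$ beyond the margin. The same loss appears in the pinball SVM [5]. Later work has treated growing dimension and given nonasymptotic bounds for smoothed hinge losses [12, 14].

These results all keep $v$ fixed. However, the BSVM approaches the BCM only as $v\to\infty$, and [9] selects $v$ from the data, using values up to 50 with $n=100$. This calls for a representation that is uniform over a growing range of $v$.

The closest theory is that of intermediate quantiles. Chernozhukov [3] proved asymptotic normality of regression quantiles at levels $\tau\to0$ with $n\tau\to\infty$. He assumed linear conditional quantiles, a compact design, and equivalent tails in a domain of attraction. Bahadur representations at such levels are given in [4] for sample quantiles and in [15] for regression. The BSVM is a quantile regression at level $1/(1+v)$, but its response is the constant 1, so these results do not apply. They suggest the condition $v=o(n)$, which turns out to be insufficient.

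We show that the critical exponent over log-concave classes is $3/7$. The obstruction is that the two margins must stay parallel, so noise from one class can rotate the margin of the other far enough to have a nonlinear effect. For three families in which the tails are similar, we find the exact range of $v$ and the exact order of the remainder. Our general result needs no domain of attraction. To our knowledge, these are the first representations for the BSVM with diverging $v$.

Section 2 describes the classifiers and their population solution. Section 3 gives the asymptotic results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. THE BSVM AND THE BCM

### 2.1 The classifiers

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $d$ and the law fixed. Class $y$ has probability $\pi_y>0$, density $h_y$, mean $\mu_y$ and closed support $K_y$. Label the classes so that $\Delta=\pi_+-\pi_-\ge0$, and put $\bar\mu=\pi_+\mu_+-\pi_-\mu_-$.

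Write $\tilde x=(1,x^T)^T$, $Z=Y\tilde X$, $\beta=(b,w)$, $f(x)=\tilde x^T\beta$ and $\tau=1/(1+v)$. The BSVM loss is
$$g(u)=(1-u)_++v(u-1)_+=1-u+(1+v)(u-1)_+ .$$
With $E_n$ denoting the sample average, let $\hat\beta_v$ and $\beta_v^*$ minimize, respectively,
$$q_{\lambda,n}(\beta)=E_n\,g(Z^T\beta)+\frac\lambda2|w|^2,\qquad Q_v(\beta)=E\,g(Z^T\beta).\tag{1}$$
Our results hold for every choice of $\hat\beta_v$. As in [9], we assume $\lambda=o(n^{-1/2})$ throughout. The BCM minimizes $-E_n[Yf(X)]+\lambda|w|^2/2$ subject to $|f(X_i)|\le1$ for all $i$.

Let $U=Z^T\beta_v^*-1$. The Hessian of $Q_v$ and the covariance of the score are
$$H=(1+v)\bar H(\beta_v^*),\qquad G=E\big[(I_{\{U\le0\}}+v^2I_{\{U>0\}})ZZ^T\big],\tag{2}$$
where, with $dS$ denoting surface measure,
$$\bar H(\beta)=\sum_y\frac{\pi_y}{|w|}\int_{\{f=y\}}\tilde x\tilde x^Th_y(x)\,dS(x).$$
We call $\mathcal C_y=\{Y=y,\,U>0\}$ the *cap* of class $y$, and set
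$$p_y=P(\mathcal C_y),\qquad p=p_-,\qquad N=N(v)=np,\qquad L=\log(e+v).$$

### 2.2 The population solution

We use two regularity conditions.

**B1** Each $h_y$ equals $\ell_ye^{\chi_y}$, where $\ell_y$ is an upper semicontinuous log-concave density and $\chi_y$ is bounded and Lipschitz.

**B2** Either $\Delta=0$ and $\mu_+\ne\mu_-$, or $\Delta>0$ and $\bar\mu/\Delta\notin K_+$.

These conditions and those of [9] are not nested. **B1** restricts the tails, but it allows discontinuous densities, such as uniform densities on convex bodies.

Set $v_0=0$ if the interiors of $K_+$ and $K_-$ meet, and otherwise fix any $v_0>0$. Positive constants $c,C$, including those implied by $\asymp$, depend only on the law and on $v_0$, and may change between occurrences.

**Theorem 1.** *Suppose **B1** holds.*

*(i) Under **B2**, for every $v\ge v_0$ the minimizer $\beta_v^*$ is unique, $w^*\ne0$, and $H$ and $G$ are positive definite. Moreover,*
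$$p=\frac{2\pi_--\min Q_v}{2(1+v)},\qquad \frac{c\tau}{L}\le p\le p_+\le\tau .\tag{3}$$

*(ii) Suppose instead that $\Delta>0$ and $\bar\mu/\Delta$ is interior to $K_+$. Then $f\equiv1$ uniquely minimizes $Q_v$ for all $v\ge C$. With probability tending to one, it is also the unique solution of the BCM and of the BSVM for all $v\ge C$.*

Thus, for unequal priors, **B2** is needed to avoid a constant classifier, except possibly when $\bar\mu/\Delta$ lies on the boundary of $K_+$. Part (ii) is an analogue of the SVM degeneracy studied in [10].

## 3. ASYMPTOTIC PROPERTIES OF THE BSVM

### 3.1 A bound on the remainder

Define the standardized error, its linear approximation, and the remainder by
$$\begin{aligned}T_n(v)&=\sqrt n\,G^{-1/2}H(\hat\beta_v-\beta_v^*),\\ W_n(v)&=\frac1{\sqrt n}\,G^{-1/2}\sum_{i=1}^n\big(I_{\{U_i\le0\}}-vI_{\{U_i>0\}}\big)Z_i,\\ R_n(v)&=T_n(v)-W_n(v).\end{aligned}\tag{4}$$
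For fixed $v$, Theorems 3 and 4 of [9] say that $R_n(v)=o_P(1)$ and $T_n(v)\Rightarrow\mathcal N(0,I)$. (We use the sign and the squared penalty that appear in their proof.)

Let $\Sigma=H^{-1}GH^{-1}$. Put $\Lambda=1$ if each $h_y$ is either log-concave or compactly supported, and $\Lambda=L$ otherwise. Define
$$\kappa=\kappa(v)=\Lambda\max\left\{1,\ \max_y\frac{p_y\,E[\tilde X^T\Sigma\tilde X\mid\mathcal C_y]}{E[U^2\mid\mathcal C_y]}\right\}.\tag{5}$$
The ratio compares the variance of the fitted function on a cap with the variance of a univariate sample quantile at the same depth.

**Theorem 2.** *Suppose **B1** and **B2** hold. Then $\kappa(v)\le CL^9(1+v)^{2/3}$ for all $v\ge v_0$. Along any sequence $v=v_n\ge v_0$ with $\kappa^2/N\to0$,*
$$|R_n(v)|=O_P\left(\Big(\frac\kappa N\Big)^{1/4}+\frac{\kappa}{\sqrt N}+\sqrt n\,\lambda\right),\qquad T_n(v)\Rightarrow\mathcal N(0,I).\tag{6}$$

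### 3.2 The critical exponent

**Theorem 3.** *(i) Suppose **B1** and **B2** hold and $0<\gamma<3/7$. Then*
$$\sup_{v_0\le v\le n^\gamma}|R_n(v)|=o_P(1),$$
*and $T_n(v_n)\Rightarrow\mathcal N(0,I)$ for every deterministic sequence in this range.*

*(ii) For every $d\ge2$ there is a fixed pair of log-concave classes satisfying **B2** with the following property. For every $\gamma\in(3/7,1)$, neither $R_n(n^\gamma)=o_P(1)$ nor $T_n(n^\gamma)\Rightarrow\mathcal N(0,I)$ holds along any subsequence.*

Since part (i) is uniform, the representation also holds at any data-dependent $v$ in its range. In part (ii) with $d=2$, one class is uniform on a disc and the other is Gaussian.

### 3.3 Classes with similar tails

Consider the following families, all of which satisfy **B1**.

**C1** The priors are equal, $h_+$ is log-concave, and $h_-(x)=h_+(2x_0-x)$ for some $x_0$.

**C2** The priors are equal and both classes are Gaussian, with arbitrary nonsingular covariances.

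**C3** Each $K_y$ is a convex body whose boundary is $C^2$ with positive curvature, and $h_y$ is positive and Lipschitz on $K_y$.

Family **C1** includes any two translates of a centrally symmetric log-concave density.

**Theorem 4.** *Suppose **B2** and one of **C1**–**C3** hold. Then $\kappa$ is bounded, and for $v_n\ge v_0$ the following are true.*

*(i) If $N=N(v_n)\to\infty$ and $\sqrt n\lambda=o(N^{-1/4})$, then $N^{1/4}|R_n(v_n)|$ and its reciprocal are both $O_P(1)$.*

*(ii) $\sup_{v_0\le v\le v_n}|R_n(v)|=o_P(1)$ if and only if $N(v_n)\to\infty$.*

*The condition in (ii) is $v_n=o(n/\sqrt{\log n})$ under **C2**, and $v_n=o(n)$ under **C3**.*

The exponent $1/4$ is the one Kiefer [6] found for sample quantiles, with $N$ in place of $n$.

### 3.4 Effect of $v$

Two examples with equal priors illustrate the results. In both, $w^*$ points along the first axis, and we evaluate the asymptotic variance of the angular error $\hat w_2/w_1^*$ from (2).

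First take the classes $\mathcal N(\pm\mu e_1,I)$ with $\mu>0$. Let $\phi$ and $\Phi=1-\bar\Phi$ be the standard normal density and distribution function. The margins are $x_1=\pm(\mu+t)$, where $t>-\mu$ solves $\mu\bar\Phi(t)+\phi(t)=\tau\mu$. The variance is
$$\frac{\tau^2\Phi(t)+(1-\tau)^2\bar\Phi(t)}{n\phi(t)^2}\sim\frac{v}{n\mu\sqrt{2\log v}}\qquad(v\to\infty).$$
Moving toward the BCM therefore loses the root-$n$ rate.

Next let $X$ be uniform on $[-1,1]^2$ and $Y=\operatorname{sign}X_1$. Up to rotation, this is the uncontaminated Example 1 of [9]. The margins are $x_1=\pm a$ with $a^2=v/(1+v)$, and the variance is $3(a-2a^3+a^4)/n$. It peaks at $v=1/3$ and behaves like $3/(2nv)$ for large $v$, so the direction is estimated faster than root-$n$. The errors in Table 1 of [9] show the same pattern, being largest at $v=0.2$ and $v=0.5$.

## 4. DISCUSSION

In this article, we have extended the Bahadur representation of the BSVM from a single $v$ to a growing part of the solution path. The range is optimal in its exponent over **B1** and **B2**, and it is exact for **C1**–**C3**.

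We have not treated the endpoint $\gamma=3/7$, growing dimension, or heavy tails. Nor have we derived a limit law for bounded $N$, the regime that contains the BCM itself. Theorem 4 shows that the uniform linear approximation cannot extend to that regime. The Poisson methods of [3] may be useful there.

## APPENDIX

### Proof of Theorem 1

(i) The function $Q_{v_0}$ is continuous, positive and coercive. For $v_0>0$ this follows from $g(u)\ge\min(1,v_0)|u-1|$. For $v_0=0$, use $(1-f)_++(1+f)_+\ge1+|f|$ on a ball where both densities are bounded below. Since $Q_v\ge Q_{v_0}$ and $Q_v(0)=1$, minimizers exist, $|\beta_v^*|\le C$, and $c\le\min Q_v\le1$. In particular, $\min Q_v$ is continuous in $v$.

Fix a minimizer. Optimality gives a random variable $\omega\in[0,1]$, equal to $I_{\{U>0\}}$ on $\{U\ne0\}$, such that $E[\omega Z]=\tau EZ$. For the moment define $p_y=E[\omega;Y=y]$, and choose $c_y\in K_y$ with $p_yc_y=E[\omega X;Y=y]$. Then
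$$p_+-p_-=\tau\Delta,\qquad p_-|c_+-c_-|=\tau|\bar\mu-\Delta c_+|\ge c\tau,\tag{7}$$
where the inequality is **B2**. Hence $p_+\ge p_->0$. So $f^*$ takes a value at least $1$ and a value at most $-1$, which gives $w^*\ne0$ and $P(U=0)=0$. The two definitions of $p_y$ therefore agree.

Multiplying $E[Z;U>0]=\tau EZ$ by $\beta_v^*$ gives $p_++p_-=\tau(1-\min Q_v)$. Together with (7), this yields
$$p_y=\tau\big(\pi_y-\tfrac12\min Q_v\big),\qquad P(Y=y,U<0)\ge\tfrac12\min Q_v\ge c.\tag{8}$$
By **B1**, $h_y(x)\le Ce^{-c|x|}$, so Jensen's inequality gives $|c_y|\le C\log(e/p_y)$. Now (7) implies $p\log(e/p)\ge c\tau$, and (3) follows.

Lemma 2 below applies to any minimizer. It shows that $G$ is positive definite and that $\nabla Q_v$ has the positive definite derivative $H$ there. The minimizer is thus isolated, and by convexity it is unique.

(ii) Put $x^\dagger=\bar\mu/\Delta$ and write $f=1+A$ with $A\not\equiv0$ affine. The excess of $Q_v$ over its value at $f\equiv1$ is at least
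$$-\Delta A(x^\dagger)+(1+v)E[A(X)_+;Y=1].$$
Choose $d+1$ small closed balls $B_j\subset K_+$ such that every simplex with one vertex in each ball contains a fixed neighborhood of $x^\dagger$. Let $a=\max_j\min_{B_j}A$.

If $a\le0$, then $A(x^\dagger)<0$. If $a>0$, then $A(x^\dagger)\le a$ and the expectation is at least $ca$. In both cases the excess is positive for $v\ge C$.

With probability tending to one, the same argument applies to the empirical law, and the penalty is minimal at $w=0$. For the BCM, feasibility forces $a\le0$. $\square$

### Proofs of Theorems 2, 3 and 4

We begin with four lemmas, all under **B1** and **B2**. The first puts each cap in a standard position. Affine normalization of caps is a familiar device in the study of random polytopes [1].

We use the following envelope result [7, Theorem 5 of the arXiv version]. An upper semicontinuous log-concave density with mean zero and identity covariance is at most $Ce^{-c|z|}$ everywhere and at least $c$ on $\{|z|\le c\}$, with constants depending only on $d$.

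**Lemma 1.** *For each $v\ge v_0$ and each $y$, there are $s_y\in(0,C]$ and affine coordinates $x=x_y+A_yz$, $z=(u,\xi)\in\mathbb R\times\mathbb R^{d-1}$, such that $yf^*(x)-1=s_yu$ and the following hold. Here $p_yk_y$ is the density of $z$ on the event $\{Y=y\}$, and $r_y=1+|x_y|+\|A_y\|$.*

*(a) $k_y(z)\ge c$ for $|z|\le c$, and $k_y(u,\xi)\le Ce^{C|u|-c|\xi|}$ everywhere.*

*(b) $\int_{u>0}e^{c|z|}k_y(z)\,dz\le C$.*

*(c) $P(Y=y,\ |z|\le1,\ 1+|X|\ge cr_y)\ge cp_y$. Consequently $p_y\le Ce^{-cr_y}$ and $r_y\le CL$. If $K_y$ is bounded, then $r_y\le C$.*

*(d) If $\psi(\xi)=\psi_0+\psi_1^T\xi$ with $|\psi_0|+|\psi_1|\le\delta\le c$, then*
$$\int(1+|\xi|)^2\,|k_y(\psi(\xi),\xi)-k_y(0,\xi)|\,d\xi\le C\Lambda\delta .$$

*Proof.* Drop the index $y$, and first suppose that $\chi=0$. Let $\varphi$ and $F$ be the density and distribution function of $U$ within the class. Put $s=(1-F(0))/\varphi(0)$.

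Since $EU^2\le C$, there is $t_0$ with $\varphi(t_0)\ge c$. By log-concavity, $\varphi/(1-F)$ is nondecreasing and $\varphi/F$ is nonincreasing. If $t_0\le0$, then $1/s\ge\varphi(t_0)$. If $t_0>0$, then $1/s\ge F(0)\varphi(t_0)$. By (8), $s\le C$ in both cases.

The function $\varphi_1(u)=\varphi(su)/\varphi(0)$ is log-concave and equals 1 at zero. It has mass 1 on $(0,\infty)$ and mass at least $c$ on $(-\infty,0)$. A supporting line of $\log\varphi_1$ at zero therefore has bounded slope, so $\varphi_1(u)\le e^{C|u|}$.

For a small constant $a$, both $\{u>a\}$ and $\{u<-a\}$ then retain mass at least $c$. If $\varphi_1(\pm a)=e^{-b}<1$, log-concavity bounds the corresponding mass by $a/b$, so $b\le C$. Hence $\varphi_1\asymp1$ on $[-a,a]$. Also $\varphi_1(2)\le1/2$, so $\varphi_1(u)\le2^{-u/2}$ for $u\ge2$.

Shorten one side of $[-a,a]$ to obtain an interval containing $[-c,c]$ on which $u=U/s$ has conditional mean zero. Its conditional variance is of order 1. Choose the affine coordinates $\xi$ so that, under the same conditioning, they are centered, have identity covariance and are uncorrelated with $u$. The envelope result gives $k\ge c$ on a ball $\{|z|\le c_0\}$, and $k(0,\xi)\le Ce^{-c|\xi|}$.

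For $t>0$ and $|u|\le c_0t$, apply log-concavity between $(u,\xi)$ and $(-u/t,0)$. This gives
$$k(u,\xi)\le C^t\,k\big(0,\xi/(1+t)\big)^{1+t}.$$
Taking $t=|u|/c_0$ proves (a). For (b), use (a) where $|\xi|>Cu$, and the exponential decay of $\varphi_1$ elsewhere.

For (c), note that $\max_\pm|x_y\pm A_yz|\ge\max(|x_y|,|A_yz|)$. Also, $|A_yz|\ge c\|A_y\|$ on a fixed fraction of the small ball in (a). This proves the first assertion. The others follow from the tail bound on $h_y$ and (3).

For (d), let $t\le1/2$ and $|u|\le c_0t$. Apply log-concavity also between $(0,\xi/(1-t))$ and $(u/t,0)$. Since $k(0,\cdot)\le C$, we obtain
$$e^{-Ct}k\big(0,\xi/(1-t)\big)\le k(u,\xi)\le e^{Ct}k\big(0,\xi/(1+t)\big).$$
Integrating the difference of the two bounds and rescaling $\xi$ gives
$$\int(1+|\xi|)^5\sup_{|u|\le c_0t}|k(u,\xi)-k(0,\xi)|\,d\xi\le Ct.\tag{9}$$
Split the integral in (d) into the shells $j\le1+|\xi|<j+1$. By (9), a shell with $\delta(j+1)\le c_0/2$ contributes at most $C\delta/j^2$. By (a), the remaining shells contribute at most $Ce^{-c/\delta}$ in total.

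For general $\chi$, construct the coordinates from $\ell$. The function $k$ is then multiplied by a factor that lies between two positive constants and is $Cr_y$-Lipschitz in $z$. This preserves (a)–(c). It also gives (d), because $r_y\le C\Lambda$ when $h_y$ is not log-concave. $\square$

For $a\in\mathbb R^{d+1}$, write $y\tilde x^Ta=a_0+a_uu+a_\xi^T\xi$ in the coordinates of class $y$, and define
$$|a|_y=|(a_0,a_u,a_\xi)|,\qquad [a]_y=|(a_0,a_\xi)|,\qquad B(a)=[a]_++[a]_- .$$
The function $B$ is a norm, since an affine function that vanishes on both margins is zero. Put
$$\bar H=\tau H,\qquad \bar G=\tau^2G,\qquad M(\beta)=E[Z;Z^T\beta>1].$$

**Lemma 2.** *There are quadratic forms $S_y(a)\asymp[a]_y^2$ such that*
$$a^T\bar Ha=\sum_y\frac{p_y}{s_y}S_y(a),\qquad a^T\bar Ga\asymp\sum_yp_y|a|_y^2+\tau^2|a|^2.\tag{10}$$
*For each $y$,*
$$|a|\le C|a|_y/s_y.\tag{11}$$
*If $\delta_y=|\theta|_y/s_y\le c$ for both $y$, then*
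$$|a^T\{\bar H(\beta_v^*+\theta)-\bar H\}a'|\le C\Lambda\sum_yp_y\delta_y|a|_y|a'|_y/s_y,\tag{12}$$
$$|a^T\{M(\beta_v^*+\theta)-M(\beta_v^*)-\bar H\theta\}|\le C\Lambda\sum_yp_y\delta_y^2|a|_y.\tag{13}$$

*Proof.* The margin of $\beta_v^*+\theta$ for class $y$ is the graph
$$u=\psi_\theta(\xi)=-\frac{\theta_0+\theta_\xi^T\xi}{s_y+\theta_u}.$$
That class contributes to $a^T\bar H(\beta_v^*+\theta)a'$ the quantity
$$\frac{p_y}{s_y+\theta_u}\int(Z^Ta)(Z^Ta')\,k_y\,\Big|_{u=\psi_\theta(\xi)}\,d\xi .$$
Lemma 1(a) and (d) give the first part of (10), and (12).

For fixed $\xi$, differentiate $\int_{u>\psi_{t\theta}(\xi)}(Z^Ta)k_y\,du$, which is absolutely continuous in $t$. Fubini's theorem then gives
$$M(\beta_v^*+\theta)-M(\beta_v^*)=\int_0^1\bar H(\beta_v^*+t\theta)\,\theta\,dt,$$
so (12) implies (13).

Next, $\bar G=E[(I_{\{U>0\}}-\tau)^2ZZ^T]$. Its upper bound follows from Lemma 1(b). The weight is at least $1/4$ on one side of each margin, so Lemma 1(a) gives the lower bound $cp_y|a|_y^2$. The weight equals $\tau^2$ on $\{U<0\}$, an event of probability at least $c$. Since $\sup_{|a|=1}P(|Z^Ta|\le t)\to0$ as $t\to0$, this gives the lower bound $c\tau^2|a|^2$.

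Finally,
$$|a|^2\le CE[(Z^Ta)^2;Y=y]\le C|a|_y^2\,E[1+|z|^2;Y=y].$$
By Lemma 1(a), the region $|\xi|>C|u|$ contributes at most $C$ to the last expectation. The rest contributes at most $C(1+EU^2/s_y^2)$. This proves (11). $\square$

By Lemma 1, $E[(Z^Ta)^2\mid\mathcal C_y]\asymp|a|_y^2$ and $E[U^2\mid\mathcal C_y]\asymp s_y^2$. Comparing a trace with a largest eigenvalue, we get
$$\frac\kappa\Lambda\asymp1+\max_y\ \sup_{|\bar G^{-1/2}\bar H\theta|\le1}\frac{p_y|\theta|_y^2}{s_y^2}.\tag{14}$$

**Lemma 3.** *We have $\kappa\le CL^9(1+v)^{2/3}$. Under any of **C1**–**C3**, we have $\kappa\le C$, $p_+\asymp p$, $s_+\asymp s_-$, $|a|_y\le CB(a)$ and $a^T\bar Ga\asymp pB(a)^2$.*

*Proof.* Put $r=\max_yr_y$. The distance $2/|w^*|$ between the margins lies in $[c,2r]$.

*Step 1: the width of a cap.* Let $\sigma_y$ be the least singular value of the last $d-1$ columns of $A_y$. For some unit vector $e$, the gradient of $e^T\xi$ along the margin has length $1/\sigma_y$. So (11) gives $\sigma_y\ge cs_y$.

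The set $\{|u|\le1,|e^T\xi|\le1\}$ is a cylinder over a parallelogram of area $4\sigma_ys_y/|w^*|$. Integrate $h_y\le Ce^{-c|x|}$ over the part of this cylinder where $1+|x|\ge cr_y$. Lemma 1(c) gives
$$p_y\le Cr\,e^{-cr_y}\sigma_ys_y.\tag{15}$$
For $d=1$, both inequalities hold with $\sigma_y=1$.

The gradient of $\tilde x^Ta$ along the margins has length at most $[a]_y/\sigma_y$. Its normal component and the intercept are determined by the values at $x_+$ and $x_-$. Hence
$$|a|\le Cr^2(1+1/\sigma_y)B(a).$$
Take $y$ with $r_y=r$. Then $\sigma_y^{-2}\le Cre^{-cr}/p$ by (15), and $p\le Ce^{-cr}$. Lemma 1(b) gives $|c_\pm|\le Cr$, so $\tau\le Crp$ by (7). Therefore
$$\tau^2|a|^2\le Cr^7e^{-cr}pB(a)^2\le CpB(a)^2 .$$

*Step 2: the normal direction.* Write $\xi^y$ for the coordinates $\xi$ of class $y$, and let
$$\rho=1+\max_ys_y|\xi^y(x_{-y})|.$$
By (11), $\rho\le Cr$. In the coordinates of class $y$, the point $x_{-y}$ has $u=-2/s_y$. Evaluating $\tilde x^Ta$ there and solving for $a_u$ gives
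$$|a|_y\le C(\rho[a]_y+s_y[a]_{-y}).\tag{16}$$
With (10) and Step 1, this implies
$$cpB(a)^2\le a^T\bar Ga\le Cp_+\rho^2B(a)^2.\tag{17}$$

*Step 3: diagonalization.* Choose a basis $(e_j)$ that is orthonormal for $S_++S_-$ and diagonalizes both forms. Let $\theta=\sum_j\theta_je_j$ satisfy $|\bar G^{-1/2}\bar H\theta|\le1$. Fix $j$ and $y$, and put $\alpha=S_y(e_j)$. By (17), $|e_j^T\bar H\theta|\le C\rho\sqrt{p_+}$. Then (10) and (16) give
$$\frac{\sqrt{p_y}\,|\theta_je_j|_y}{s_y}\le C\rho^2\frac{p_+}{p}\,J,\qquad J=\frac{\sqrt\alpha+s_y}{\alpha+(1-\alpha)s_y/s_{-y}}.\tag{18}$$
Since $s_\pm\le C$, we have $J\le C+C\sqrt\alpha/(\alpha+s_y)$. This is bounded if $\alpha=0$.

Suppose $\alpha>0$. The coefficient vector $a^0$ of $f^*-y$ is null for $S_y$, so it is orthogonal to $e_j$ for $S_++S_-$. Subtract from $e_j$ the multiple of $a^0$ that makes the resulting affine function vanish at $x_{-y}$. This cannot decrease $S_++S_-$. It changes neither $S_y$ nor the gradient along the margins. Consequently
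$$1\le\alpha+Cr^2\alpha/\sigma_y^2 .$$
As $\sigma_y\le r$, we get $\sqrt\alpha\ge c\sigma_y/r$. By (15),
$$\frac{\sqrt\alpha}{\alpha+s_y}\le(\sqrt\alpha\,s_y)^{-1/3}\le C(r^2/p)^{1/3}.$$
Insert this into (18) and (14). Each of $\Lambda,\rho,r$ and $p_+/p$ is at most $CL$, and $1/p\le CL(1+v)$. This proves the general bound.

*Step 4: the three families.* Here $\Lambda=1$. By (16)–(18), it is enough to bound $\rho$, $p_+/p$ and $s_y/s_{-y}$.

Under **C1**, uniqueness gives $f^*(2x_0-x)=-f^*(x)$, and we may take the two coordinate systems to be mirror images. Then $p_+=p_-$, $s_+=s_-$, and $\xi^y(x_{-y})=2\xi^y(x_0)$. So $\rho\le C$ by (11).

Under **C2**, $p_+=p_-$. Both margins therefore lie the same number $t\ge-C$ of standard deviations beyond their class means. Hence
$$s_y\asymp|w^*|\bar\Phi(t)/\phi(t)\le C/(1+|t|).$$
The vector $\xi^y$ is the standardized Gaussian residual given $U$, so its gradient is bounded. Also $|x_\pm|\le C(1+|t|)$. Thus $\rho\le C$.

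Under **C3**, $r\le C$, so $\rho\le C$, $|w^*|\asymp1$ and $p_\pm\asymp\tau$. A cap of mass $p_y$ has height of order $p_y^{2/(d+1)}$. Hence $s_\pm\asymp\tau^{2/(d+1)}$. $\square$

The last lemma controls the remainder on a short segment of the path. Let
$$\mathcal V(v)=\{v'\ge v_0:\ |\tau'/\tau-1|\le1/(np_+)\},$$
where primes denote quantities at $v'$.

**Lemma 4.** *Let $t\ge1$ and $\eta=t^2\{(\kappa/N)^{1/4}+\kappa/\sqrt N\}+\sqrt n\lambda$. If $\eta\le c$, then for every integer $j\ge2$,*
$$P\Big(\sup_{v'\in\mathcal V(v)}|R_n(v')|>C\eta\Big)\le C_jt^{-j}.$$
*Also, $W_n(v_n)\Rightarrow\mathcal N(0,I)$ whenever $N(v_n)\to\infty$.*

*Proof. Step 1: moments.* By (10), on $\{Y=y\}$ we have
$$|\bar G^{-1/2}Z|\le C\min\{p_y^{-1/2}(1+|z|),\ |Z|/\tau\}.\tag{19}$$
The vector $W_n=-\sqrt n\,\bar G^{-1/2}E_n[Z(I_{\{U>0\}}-\tau)]$ has mean zero and identity covariance. By (19) and Lemma 1(b), the $j$th absolute moments of its summands add up to at most $C_jN^{1-j/2}$. Lyapunov's theorem gives the normal limit. Rosenthal's inequality gives $E|W_n|^j\le C_j$ for $N\ge1$.

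Put $\theta_\zeta=n^{-1/2}\bar H^{-1}\bar G^{1/2}\zeta$. For $|\zeta|\le3t$, (14) gives
$$\frac{|\theta_\zeta|_y}{s_y}\le Ct\sqrt{\frac{\kappa}{\Lambda np_y}}\le\delta:=Ct\sqrt{\kappa/N}\le C\eta^2.\tag{20}$$
Define
$$D_n(\zeta)=\sqrt n\,\bar G^{-1/2}(E_n-E)\big[Z(I_{\{U+Z^T\theta_\zeta>0\}}-I_{\{U>0\}})\big].$$
On class $y$, these functions have envelope
$$F=Cp_y^{-1/2}(1+|z|)\,I_{\{|u|\le2\delta(1+|\xi|)\}}.$$
Lemma 1(a) gives $EF^j\le C_j\delta p^{1-j/2}$. Half-spaces form a VC class, so the uniform entropy integral relative to $F$ is bounded in terms of $d$. The maximal inequality [13, Theorem 2.14.1] and Rosenthal's inequality now give
$$E\sup_{|\zeta|\le3t}|D_n(\zeta)|^j\le C_jE(E_nF^2)^{j/2}\le C_j(\delta^{j/2}+\delta N^{1-j/2})\le C_j\delta^{j/2}.$$
Outside an event of probability $C_jt^{-j}$, we therefore have
$$|W_n|\le t,\qquad \sqrt n\,|(E_n-E)Z|\le t,\qquad \sup_{|\zeta|\le3t}|D_n(\zeta)|\le t\sqrt\delta\le C\eta .$$
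Assume these bounds for the rest of the proof.

*Step 2: the minimizers.* Fix $v'\in\mathcal V(v)$. Consider the gradient of $\tau'q_{\lambda,n}$, with slope $v'$, at a point $\beta_v^*+\theta_\zeta$ of differentiability. After multiplication by $\sqrt n\,\bar G^{-1/2}$, it equals
$$\zeta-W_n+D_n(\zeta)+\epsilon_n(\zeta),\qquad |\epsilon_n(\zeta)|\le C(t^2\kappa/\sqrt N+\sqrt n\lambda).\tag{21}$$
The error $\epsilon_n$ has three parts.

- The Taylor error is at most $Ct^2\kappa/\sqrt N$, by (10), (13) and (20).
- The penalty contributes at most $C\sqrt n\lambda$, since $\bar G\succeq c\tau^2I$ and $|w|\le C$ by (11).
- The change of slope contributes $\sqrt n\,|\tau'-\tau|\,|\bar G^{-1/2}E_nZ|\le Ct/\sqrt N$. Here we use $\tau EZ=E[Z;U>0]$ and (19).

Every subgradient of a finite convex function lies in the closed convex hull of the limits of nearby gradients [11, Theorem 25.6]. So, for $|\zeta|<3t$, the rescaled subdifferential $\Gamma(\zeta)$ lies within $C\eta$ of $\zeta-W_n$.

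The correspondence $\zeta\mapsto\zeta-\Gamma(\zeta)$ has nonempty compact convex values and a closed graph. It maps the closed ball of radius $C\eta$ about $W_n$ into itself. By Kakutani's theorem, this ball contains a minimizer. There is no minimizer elsewhere in $\{|\zeta|<3t\}$, and the set of minimizers is convex. Hence every minimizer has the form
$$\hat\beta_{v'}=\beta_v^*+\theta_{\hat\zeta},\qquad|\hat\zeta-W_n|\le C\eta .$$
The same argument for $Q_{v'}$ gives $\beta_{v'}^*=\beta_v^*+\theta_{\zeta'}$ with $|\zeta'|\le C\eta$.

*Step 3: change of standardization.* By definition,
$$\bar G^{-1/2}\bar G'^{1/2}R_n(v')=\sqrt n\,\bar G^{-1/2}\Big\{\bar H'\theta_{\hat\zeta-\zeta'}+(E_n-E)\big[Z(I_{\{U'>0\}}-\tau')\big]\Big\}.$$
By (12) and (20), the right side is $\hat\zeta-\zeta'-W_n+D_n(\zeta')+O(\eta)$, which is $O(\eta)$.

By (20), each new margin leaves a ball of fixed radius on either side of it within the ball of Lemma 1(a). The lower bound argument for (10) therefore gives $\bar G'\succeq c\bar G$. Thus $|R_n(v')|\le C\eta$. $\square$

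**Proof of Theorem 2.** The bound on $\kappa$ is in Lemma 3. For (6), apply Lemma 4 with $t$ fixed and arbitrarily large. $\square$

**Proof of Theorem 3(i).** By (3) and Lemma 3,
$$\kappa^2/N\le CL^{19}(1+v)^{7/3}/n .$$
For some $\epsilon>0$ and all large $n$, this is at most $n^{-\epsilon}$ throughout $[v_0,n^\gamma]$. That interval is covered by $O(n\log n)$ sets $\mathcal V(v)$. Apply Lemma 4 to each, with $t=n^{\epsilon/16}$ and $j>32/\epsilon$, and take a union bound. The normal limit follows from Theorem 2. $\square$

**Proof of Theorem 3(ii).** Take equal priors. Let $(X_1,X_2)$ be uniform on the unit disc in class $+$, and $\mathcal N((-1,0),I)$ in class $-$. In both classes, let any remaining coordinates be independent and uniform on $[-1,1]$.

Set $v=n^\gamma$, and write $\approx$ for equality up to factors $n^{o(1)}$. By (3) and (7), $p_+=p\approx n^{-\gamma}$ and $N\approx n^{1-\gamma}$. So $W_n\Rightarrow\mathcal N(0,I)$, and it suffices to rule out this limit for $T_n$.

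By symmetry and uniqueness, $f^*=b+\omega x_1$. We have $\omega>0$, because $\tau E[Yf^*]=E[U+1;U>0]>0$. The margins are $x_1=1-\epsilon$ and $x_1=-1-t$, where
$$\epsilon\asymp p^{2/3},\qquad t\asymp\sqrt{\log n},\qquad\omega\asymp1/t .$$
Parametrize $\hat f-f^*$ by its values $\theta_\pm$ at the two points where these margins meet the first axis, and by its slopes $\theta_2,\ldots,\theta_d$.

In these coordinates $\bar H$ is diagonal. The density of $U$ at zero is $\approx p/\epsilon$ in class $+$ and $\approx p$ in class $-$. On the margin, $X_2$ has variance of order $\epsilon$ in class $+$ and variance 1 in class $-$. So the diagonal entries are $\approx p$ for $\theta_-$ and $\theta_2$, and $\approx p/\epsilon$ for the other coordinates. By (17), all eigenvalues of $\bar G$ in these coordinates are $\approx p$.

Put $\nu=(7\gamma-3)/6>0$, so that $1/(\epsilon\sqrt N)\approx n^\nu$. Fix $0<\eta<\min\{\nu/6,(1-\gamma)/8\}$. Suppose $T_n\Rightarrow\mathcal N(0,I)$ along a subsequence. Then, with probability tending to one along it,
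$$|\theta_+|+\sum_{j\ge3}|\theta_j|\le\frac{n^\eta\epsilon}{\sqrt N},\qquad|\theta_-|\le\frac{n^\eta}{\sqrt N},\qquad\frac{n^{-\eta}}{\sqrt N}\le|\theta_2|\le\frac{n^\eta}{\sqrt N}.$$
On this event, the fitted slope in $x_1$ satisfies $\hat\omega\sim\omega$.

Let $\hat p_y$ be the population probability of $\{Y=y,\ y\hat f(X)>1\}$. To compute it, condition on $x_3,\ldots,x_d$ and absorb their contribution into $\theta_\pm$. The fitted margin cuts from the disc a cap of height
$$\hat\epsilon=1-\frac{1-\epsilon-\theta_+/\hat\omega}{\sqrt{1+\theta_2^2/\hat\omega^2}}\ \ge\ \epsilon-\frac{|\theta_+|}{\hat\omega}+\theta_2^2\ \ge\ \epsilon\Big(1+\frac{n^{3\eta}}{\sqrt N}\Big)$$
for large $n$. The area of a small cap is a convex function of its height and vanishes at zero. Therefore
$$\hat p_+\ge p\,(1+n^{3\eta}N^{-1/2}).\tag{22}$$

The other fitted margin lies at distance
$$\frac{t+\theta_-/\hat\omega}{\sqrt{1+\theta_2^2/\hat\omega^2}}=t+O(n^{\eta+o(1)}N^{-1/2})$$
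from the Gaussian mean. Hence $\hat p_-=p\{1+O(n^{2\eta}N^{-1/2})\}$.

Almost surely, no hyperplane contains more than $d$ observations. Optimality in the unpenalized intercept thus gives
$$E_n[Y I_{\{Y\hat f(X)>1\}}]=\tau E_nY+O(1/n).$$
We also use the relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1]. They imply that, with probability tending to one,
$$\big|\sqrt{E_nI_A}-\sqrt{P(A)}\big|\le C\sqrt{(\log n)/n}$$
simultaneously for all events $A=\{Y=y,\ X\in\text{a half-space}\}$.

Apply this to the two fitted caps. Since $\tau E_nY=O_P(pL/\sqrt n)$, we obtain $\hat p_+=p\{1+O(n^{2\eta}N^{-1/2})\}$ with probability tending to one. This contradicts (22). $\square$

**Proof of Theorem 4.** Lemma 3 shows that $\kappa$ is bounded.

(i) The upper bound follows from Theorem 2. For the lower bound we follow the idea behind Kiefer's limit law [6]: the remainder is a local empirical process evaluated at an asymptotically independent point.

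Let $e=p^{-1/2}\bar G^{1/2}(1,0,\ldots,0)^T$. By Lemma 3, $|e|\asymp1$. Define
$$V_n(\zeta)=N^{1/4}e^TD_n(\zeta)=nN^{-1/4}(E_n-E)\big[Y(I_{\{U+Z^T\theta_\zeta>0\}}-I_{\{U>0\}})\big].$$
Lemma 3 and (10) give $B(\theta_\zeta)/s_+\asymp|\zeta|/\sqrt N$. Integrate the bounds of Lemma 1(a) between the graphs $\psi_\theta$. For $\zeta,\zeta'$ in any fixed ball and all large $n$, this gives
$$\operatorname{Var}V_n(\zeta)\ge c|\zeta|,\qquad\operatorname{Var}\{V_n(\zeta)-V_n(\zeta')\}\le C|\zeta-\zeta'|.$$
The second bound also holds for the summed uncentered second moments. The summands are $O(N^{-1/4})$, their squared envelopes have bounded total expectation, and they are indexed by a VC class. These facts verify the asymptotic equicontinuity conditions of [13, Theorem 2.11.22]. By (19), $\operatorname{Cov}(V_n(\zeta),W_n)=O(N^{-1/4})$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the covariance functions converge. Along it, $(W_n,V_n)\Rightarrow(W,V)$, with uniform convergence on compact sets. Here $W\sim\mathcal N(0,I)$, and $V$ is an independent continuous centered Gaussian process with $\operatorname{Var}V(\zeta)\ge c|\zeta|$.

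Zero is a subgradient at $\zeta=T_n=W_n+o_P(1)$. So (21), the description of subgradients as convex combinations of limiting gradients, and equicontinuity give
$$N^{1/4}e^TR_n=-V_n(W_n)+o_P(1)\Rightarrow-V(W).$$
The limit is nonzero almost surely. This proves (i).

(ii) Suppose $N_0=N(v_n)\to\infty$. Split $[v_0,v_n]$ into the blocks on which $2^iN_0\le N(v)<2^{i+1}N_0$, $i\ge0$. By (3), $N/\tau$ is nondecreasing in $\tau$, so $\tau$ varies by a factor of at most 2 on each block. Since $p_+\asymp p$, block $i$ is covered by $O(2^iN_0)$ sets $\mathcal V(v)$ centered in it.

Apply Lemma 4 with $t=N(v)^{1/16}$ and $j=32$. The total failure probability is at most $C\sum_i(2^iN_0)^{-1}$, which tends to zero. Outside the failure event, the supremum is at most $C(N_0^{-1/8}+\sqrt n\lambda)$.

Conversely, suppose the supremum is $o_P(1)$ while $N(v_n)$ stays bounded along a subsequence. Choose $\epsilon_n\downarrow0$ such that the supremum is at most $\epsilon_n$ with probability tending to one. The function $N(v)$ is continuous and $N(v_0)\to\infty$. Along the subsequence we can therefore choose $v_n'\in[v_0,v_n]$ with $N(v_n')\to\infty$ so slowly that
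$$N(v_n')^{1/4}(\epsilon_n+\sqrt n\lambda)\to0 .$$
This contradicts (i).

Finally, under **C3** we showed that $p\asymp\tau$. Under **C2**, (7) gives $p|c_+-c_-|=\tau|\bar\mu|$. With $t$ as in Step 4 of Lemma 3, $|c_+-c_-|\asymp t\asymp\sqrt{\log v}$ as $v\to\infty$. Hence $p\asymp1/(v\sqrt{\log v})$, which gives the stated range. $\square$
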